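\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asu}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Learning Equilibria in Coordination Games from an Optimal Number of Binary Choices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study games in which each utility combines a common concave benefit with a private, prospect theoretic reward. When the private rewards are fully available, minorization-maximization (MM) is known to learn a potential-optimal equilibrium, exponentially fast under regularization and at rate $1/k$ without it. We give an MM scheme that sees only the agents' answers to yes/no questions. After $k$ iterations, each agent has answered $O(k)$ questions and the potential gap is $O((4/5)^k)$. The rate and the number of questions per agent are independent of the number of agents, the regularization and the smoothness of the game. Thus $O(\log(1/\epsilon))$ bits per agent suffice for relative accuracy $\epsilon$, and this order is optimal. With restarts, the scheme selects a prescribed equilibrium of the unregularized game exactly. The same rate and question count hold in monotone games that have no potential.
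\end{abstract}

\section{Introduction}
Households that share an emission target, or vehicles that try to meet, each weigh a collective benefit against a reward of their own. The collective benefit is typically public. The individual reward is private, and for a human agent it is distorted by attitudes to risk. Krishnan, Le Cadre and Bu\v si\'c~\cite{klb} model this situation as a weighted potential game with prospect theoretic (PT) rewards.

Their main result concerns iterative minorization-maximization (IMM), with the minorizer $\Phi^\lambda(\x)-\beta\|\x-\x(k)\|^2$. Here $\Phi^\lambda$ is the potential, which includes $\lambda$ times a regularizer that is strongly concave with modulus $\mu$. For $\lambda>0$, the distance to the potential-optimal equilibrium contracts by $(1+\lambda\mu/(2\beta))^{-1}$ per step, but the limit is only an approximate equilibrium of the original game. For $\lambda=0$, the error bound is $O(\beta/k)$. In both cases, each step maximizes a function that contains every private reward.

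This raises the question of how much the agents need to disclose. A person can rarely report a subjective value, or its derivative, to many digits. It is easier to say whether one would supply at least a given quantity at a given price. Even for machines the distinction matters: a linearly convergent method that receives one number with $\log(1/\epsilon)$ digits per iteration uses on the order of $\log^2(1/\epsilon)$ bits from each agent.

We show that $O(\log(1/\epsilon))$ yes/no answers per agent suffice for the entire learning process. Up to a constant factor, this is the cost of stating one equilibrium action to accuracy $\epsilon$. The scheme converges exponentially whether or not the game is regularized. As in IMM, a coordinator solves one concave program involving the collective benefit at each iteration. Our bounds count iterations and information, and not the coordinator's arithmetic.

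\section{Literature Review}
The IMM scheme of~\cite{klb} is a proximal point method~\cite{rock76}. Acceleration improves its unregularized rate to $O(1/k^2)$~\cite{guler}, and the sublinear and linear rates of MM with general first-order surrogates are given in~\cite{mairal}. The recent paper~\cite{kmlb} keeps the collective term exact and linearizes the private terms. It proves linear convergence for smooth games under a proximal Polyak--\L ojasiewicz (P\L) inequality. These methods use real valued information, and their linear rates depend on a condition number.

Piecewise linear models of separable functions have a long history~\cite{meyer}. For linear constraints, the method of~\cite{hs} uses a number of breakpoints per variable that grows with the dimension and with the subdeterminants of the constraint matrix, and~\cite{chubanov} gives a polynomial time descent method. Iterative refinement gives linear rates under growth conditions on the summands~\cite{jlls}. Without any conditioning assumption, Dong et al.~\cite{dong} minimize a sum of convex functions of total effective dimension $m$ with $O(m\log(m/\epsilon))$ subgradient queries, and prove a lower bound of order $m\log(1/\epsilon)$. For $N$ scalar components, their upper bound is $O(N\log(N/\epsilon))$ real numbers, requested sequentially. Their method is adapted to a communication model in~\cite{ghadiri}.

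The closest result on bits is due to Tsitsiklis and Luo~\cite{tl}. They show that two processors can minimize a sum of two convex functions of \emph{one} variable with $O(\log(1/\epsilon))$ bits, by bisecting an interval of positions together with an interval of slopes. We take from them the form of the questions and the use of area in the position--slope plane as a measure of error. Our result extends their bound to any number of agents, each with its own variable, under an arbitrary concave coupling. Quantizers with shrinking ranges also preserve linear convergence~\cite{magnusson}, but they need an iteration that is already contractive.

Two further tools are borrowed. Our Lyapunov function is a modification of the Fitzpatrick function of a monotone graph~\cite{fitz}, and our searches use the alphabetic codes of Gilbert and Moore~\cite{gm}.

\subsection{Contributions}
\begin{enumerate}
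\item We construct an MM scheme driven by binary answers. For every $\lambda\ge0$, its potential gap is $O((4/5)^k)$ after $O(k)$ answers per agent (Theorem~\ref{thm:main}). The number of answers is optimal up to an absolute constant (Proposition~\ref{prop:lower}).
\item Under no more than the assumptions of~\cite{klb}, a restarted version has an exponentially small gap and converges to exactly the equilibrium preferred by the regularizer (Theorem~\ref{thm:select}). This removes the trade-off between speed and bias.
\item We obtain the same rate and question count in monotone games without a potential (Theorem~\ref{thm:mono}), and we give guarantees for non-concave PT rewards (Corollary~\ref{cor:nonconcave}).
\end{enumerate}

\subsection{Structure of the paper}
Sections~\ref{sec:pt} and~\ref{sec:model} describe the rewards and the game. Section~\ref{sec:learn} defines the learning scheme, and Section~\ref{sec:conv} analyzes it. Section~\ref{sec:beyond} treats games without a concave potential.

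\section{Overview of Prospect Theory}\label{sec:pt}
Suppose that rewards $R_1\le\dots\le R_M$ occur with probabilities $q_1,\dots,q_M$. A PT agent assigns this prospect the value $\sum_j\tilde q_jV(R_j)$~\cite{tk}. The increasing function $V$ describes how gains and losses are felt. The weights $\tilde q_j$ are the increments of a distorted cumulative distribution. Neither $V$ nor $\tilde{\mathbf q}$ is directly observable, and in this paper the coordinator learns about them only through choices.

\subsection{Notation and symbols}
We write $\x=(x_i,\x_{-i})$ for a strategy profile, $\|\cdot\|$ for the Euclidean norm and $|I|$ for the length of an interval. For a point $v=(v',v'')$ of the plane, $[v]\triangleq v'v''$ is the product of its coordinates. Expanding both sides shows that
\begin{equation}\label{eq:mid}
\Big[v-\frac{z+w}{2}\Big]=\frac12[v-z]+\frac12[v-w]-\frac14[w-z].
\end{equation}

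\section{Game Model}\label{sec:model}
We use the model of~\cite{klb}. There are $N$ agents and a coordinator. Agent $i$ chooses $x_i$ in a compact interval, which we rescale to $[0,1]$, so that $\X=[0,1]^N$. Its utility is
\[
J_i^\lambda(\x)=a_i\big(\J^\lambda(\x)+g_i(x_i)\big),\qquad
g_i(x_i)\triangleq\frac1{a_i}\mathbb E_{\tilde{\mathbf q}}\,V_i(\mathcal R_i(x_i,\xi)).
\]
Here $a_1\ge\dots\ge a_N>0$, and $\mathcal R_i$ is a reward that depends on a random outcome $\xi$. The function $\J^\lambda=\J+\lambda H$ is the collective benefit with regularizer $H$ and weight $\lambda\ge0$. The coordinator knows $\J$ and $H$, but not the $g_i$.

\begin{asu}\label{as:concave}
The functions $\J$, $H$ and $g_1,\dots,g_N$ are continuous and concave, and $H$ is strongly concave with modulus $\mu>0$.
\end{asu}

\begin{asu}\label{as:lip}
Each $g_i$ is Lipschitz with a constant $\ell_i>0$ that the coordinator knows.
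\end{asu}

Assumption~\ref{as:lip} is removed in Section~\ref{sec:select}. The game has the weighted potential $\Phi^\lambda(\x)=\J^\lambda(\x)+\sum_ig_i(x_i)$. Let $\Phi^{\lambda\star}$ be its maximum and $\Gamma^\lambda$ its set of maximizers, which are the \emph{potential-optimal equilibria}. Let $\x^\dagger$ be the unique maximizer of $H$ on $\Gamma^\lambda$.

If $\Phi^{\lambda\star}-\Phi^\lambda(\x)\le\delta$, then no agent gains more than $a_1\delta$ by deviating, so $\x$ is an $a_1\delta$-Nash equilibrium. If also $\lambda>0$, then $\Gamma^\lambda=\{\x^\dagger\}$, and strong concavity gives
\begin{equation}\label{eq:growth}
\|\x-\x^\dagger\|^2\le\frac{2\delta}{\lambda\mu}.
\end{equation}

\begin{defn}
For each price $r\in\mathbb R$, let $s_i(r)$ be a fixed maximizer of $g_i(t)+rt$ over $t\in[0,1]$. The \emph{question} $(y,r)$, with $0<y<1$, asks agent $i$ whether $s_i(r)\ge y$.
\end{defn}

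In words, the agent says whether it would choose at least $y$ if a subsidy of $a_ir$ per unit replaced the collective term. If ties go to the largest maximizer, the answer is yes exactly when $r$ plus the left derivative of $g_i$ at $y$ is nonnegative. Adding two optimality inequalities shows that every maximizer at $r$ is at most every maximizer at $r'>r$. In particular, $s_i$ is nondecreasing.

\section{Learning Dynamics for Nash Equilibria}\label{sec:learn}
We first describe what the answers of one agent reveal, and drop the index $i$. Take grids
\[
0=y_0<\dots<y_m=1,\qquad-\ell=r_0<\dots<r_n=\ell.
\]
The \emph{columns} are the intervals $[y_{j-1},y_j)$, with the last one closed. The \emph{rows} are the intervals $[r_{l-1},r_l]$. By convention, set $s(-\ell)=0$ and $s(\ell)=1$.

\begin{defn}
The \emph{band} $U$ is the union of the closed cells $[y_{j-1},y_j]\times[r_{l-1},r_l]$ for which column $j$ meets $[s(r_{l-1}),s(r_l)]$.
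\end{defn}

The band is determined by the answers to the questions $(y_j,r_l)$ at interior grid points. Lemma~\ref{lem:merge} will show that few of these questions have to be asked.

\begin{lem}\label{lem:band}
The band has the following properties.
\begin{enumerate}
\item Adding grid points can only shrink $U$.
\item If $|r|\le\ell$ and $t$ maximizes $y\mapsto g(y)+ry$, then $(t,r)\in U$.
\item The section of $U$ above any $t\in[0,1]$ is a nonempty interval $[\underline r(t),\overline r(t)]$. Both endpoints are nondecreasing step functions, with $\underline r(0)=-\ell$ and $\overline r(1)=\ell$.
\item If $v,w\in U$ and $[v-w]<0$, then $v',w'$ lie in the closure of one column, or $v'',w''$ lie in one row.
\end{enumerate}
\end{lem}
\begin{proof}
Part 1 holds because $s$ is nondecreasing. For part 2, if $r_{l-1}<r<r_l$, then $t\in[s(r_{l-1}),s(r_l)]$. If $r$ is a grid point, the same inclusion holds for one of the rows that contain $r$.

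For part 3, the portion of $U$ in row $l$ is a rectangle $[b_l,b_l']\times[r_{l-1},r_l]$. Both $b_l$ and $b_l'$ are nondecreasing, with $b_1=0$, $b_n'=1$ and $b_{l+1}\le b_l'$. The rectangles above $t$ therefore run from the first $l$ with $b_l'\ge t$ to the last $l$ with $b_l\le t$. This range is nonempty, and both of its ends are nondecreasing in $t$.

For part 4, if cells $(j,l)$ and $(j',l')$ belong to the band and $l<l'$, then $j\le j'$. Two points taken from cells that differ in both row and column are thus ordered coordinatewise, so that $[v-w]\ge0$.
\end{proof}

The minorizer uses the least favorable slopes that the answers allow. Given $x\in[0,1]$, let $r^x$ equal $\underline r$ on $[0,x)$ and $\overline r$ on $[x,1]$. Extend it by $-\ell$ to the left of $0$ and by $\ell$ to the right of $1$. Put
\[
\hat g(y|x)=g(x)-\int_x^yr^x(t)\,dt,\qquad
\phi(\uv|\x)=\J^\lambda(\uv)+\sum_i\hat g_i(u_i|x_i).
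\]
The unknown constants $g_i(x_i)$ do not affect the maximizers of $\phi(\cdot|\x)$.

\begin{lem}\label{lem:minor}
The function $\phi(\cdot|\x)$ is concave, is at most $\Phi^\lambda$ on $\X$, and equals $\Phi^\lambda$ at $\x$. For each of its maximizers $\hat\x$ on $\X$, there is a price vector $\hat\p$ such that
\begin{equation}\label{eq:support}
(\hat x_i,\hat p_i)\in U_i\ \text{ for all }i,\qquad
\hat\x\in\arg\max_{\uv\in\X}\big\{\J^\lambda(\uv)-\langle\hat\p,\uv\rangle\big\}.
\end{equation}
\end{lem}
\begin{proof}
Since $r^x$ is nondecreasing, $\hat g(\cdot|x)$ is concave. By Lemma~\ref{lem:band}(2), $\underline r\le-g'\le\overline r$ almost everywhere. Integrating from $x$ gives $\hat g(\cdot|x)\le g$ on $[0,1]$, with equality at $x$.

Each $\hat g_i$ is finite on $\mathbb R$, so the sum rule for supergradients applies~\cite[Theorem~23.8]{rock70}. It gives a vector $\hat\p$ that satisfies the second condition, with $-\hat p_i$ a supergradient of $\hat g_i(\cdot|x_i)$ at $\hat x_i$. Thus $\hat p_i$ lies between the two one-sided limits of $r_i^{x_i}$ at $\hat x_i$. The set $U_i$ is closed and contains $(0,-\ell_i)$ and $(1,\ell_i)$, so both limits lie in its section above $\hat x_i$. That section is an interval, and hence contains $\hat p_i$.
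\end{proof}

The scheme keeps a current quantity and a current price for each agent. Both grids are made fine near the current values and are allowed to be coarse far from them.

\begin{defn}\label{def:bmm}
Let $\eta=2^{-10}$. \emph{Binary-choice minorization-maximization} (BMM) starts from any $\x(0)\in\X$, with $\p(0)=0$, radii $\rho_i(0)=1$ and $\sigma_i(0)=2\ell_i$, and grids with no interior points. Iteration $k\ge0$ has three steps.
\begin{enumerate}
\item For each agent, repeatedly bisect any column $I$ or row $I'$ that violates
\begin{equation}\label{eq:mesh}
|I|\le\eta\big(\rho_i(k)+\dist(x_i(k),I)\big),\qquad
|I'|\le\eta\big(\sigma_i(k)+\dist(p_i(k),I')\big).
\end{equation}
After each bisection, update the band by the search in Lemma~\ref{lem:merge}. Call the final band $U_i(k)$.
\item Find a maximizer $\hat\x$ of $\phi(\cdot|\x(k))$ on $\X$, with prices $\hat\p$ satisfying~\eqref{eq:support}.
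\item Set $\x(k+1)=\frac12(\x(k)+\hat\x)$, $\p(k+1)=\frac12(\p(k)+\hat\p)$, and
\begin{align*}
\rho_i(k+1)&=\rho_i(k)/16+|x_i(k+1)-x_i(k)|,\\
\sigma_i(k+1)&=\sigma_i(k)/16+|p_i(k+1)-p_i(k)|.
\end{align*}
\end{enumerate}
\end{defn}

Step 1 terminates because the radii are positive. BMM is an instance of IMM in the general sense of~\cite{klb}. Indeed, $\x(k+1)$ maximizes $\frac12\Phi^\lambda(\x(k))+\frac12\phi(2\x-\x(k)|\x(k))$, taken to be $-\infty$ when $2\x-\x(k)\notin\X$. By concavity, this function is again a minorizer of $\Phi^\lambda$.

\section{Convergence of Learning Dynamics}\label{sec:conv}
We show that a gap computed from the bands contracts, and then count the questions.

\subsection{Contraction of the Revealed Gap}
Write $z_i(k)=(x_i(k),p_i(k))$, and define
\begin{align*}
D_{i,k}(v)&=\big(\rho_i(k)+|v'-x_i(k)|\big)\big(\sigma_i(k)+|v''-p_i(k)|\big),\\
E_i(k)&=\max_{v\in U_i(k)}\Big\{\frac1{64}D_{i,k}(v)-[v-z_i(k)]\Big\}.
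\end{align*}
The term $-[v-z_i(k)]$ measures how far $z_i(k)$ may be from the agent's supply curve. The term $D_{i,k}$ accounts for the resolution of the grids. Choosing $v$ with $v'=x_i(k)$ shows that $E_i(k)\ge0$. For the collective term, define
\[
E_0(\x,\p)=\max_{\uv\in\X}\big\{\J^\lambda(\uv)-\J^\lambda(\x)-\langle\p,\uv-\x\rangle\big\}.
\]
The \emph{revealed gap} is $W(k)=E_0(\x(k),\p(k))+\sum_{i=1}^NE_i(k)$.

\begin{lem}\label{lem:agent}
Let $w=(\hat x_i,\hat p_i)$ be the point found for agent $i$ at iteration $k$. Then
\[
E_i(k+1)\le\frac34E_i(k)+\frac{13}{32}[w-z_i(k)].
\]
\end{lem}
\begin{proof}
Drop $i$ and $k$, mark quantities at time $k+1$ by a plus sign, and translate the plane so that $z=0$. Then $z^+=w/2$. Fix $v\in U^+\subseteq U$, and recall that $w\in U$.

We first show that
\begin{equation}\label{eq:almost}
-[v-w]\le\eta\big(D(v)+D(w)\big).
\end{equation}
We may assume that $[v-w]<0$, so that Lemma~\ref{lem:band}(4) applies. If $v''$ and $w''$ share a row, then~\eqref{eq:mesh} gives $|v''-w''|\le\eta(\sigma+\min\{|v''|,|w''|\})$. Multiplying by $|v'-w'|\le|v'|+|w'|$ proves~\eqref{eq:almost}. The case of a shared column is symmetric.

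Next, the update of the radii gives
\begin{align*}
D^+(v)&\le\Big(\frac\rho{16}+|v'|+|w'|\Big)\Big(\frac\sigma{16}+|v''|+|w''|\Big)\\
&\le\frac{D(v)+D(w)}{16}+|[v]|+|[w]|+|m_1|+|m_2|,
\end{align*}
where $m_1=v'w''$ and $m_2=w'v''$. These satisfy $m_1+m_2=[v]+[w]-[v-w]$ and $m_1m_2=[v][w]$. Hence
\[
|m_1|+|m_2|\le|m_1+m_2|+2\sqrt{|m_1m_2|}\le|[v-w]|+2|[v]|+2|[w]|,
\]
and so
\begin{equation}\label{eq:Dplus}
D^+(v)\le\frac{D(v)+D(w)}{16}+3|[v]|+3|[w]|+|[v-w]|.
\end{equation}

Put $A=E+[v]$ and $B=E+[w]$. By the definition of $E$, we have $A\ge D(v)/64\ge0$ and $B\ge D(w)/64\ge0$. Also $|[v]|\le A+E$ and $|[w]|\le B+E$. By~\eqref{eq:almost},
\[
\frac{|[v-w]|}{64}-\frac{[v-w]}2\le\frac{33}{64}\max\{0,-[v-w]\}\le33\eta(A+B).
\]
Combining these bounds with~\eqref{eq:mid} and~\eqref{eq:Dplus} yields
\[
\frac{D^+(v)}{64}-[v-z^+]\le\Big(\frac1{16}+\frac3{64}+33\eta\Big)(A+B)+\frac3{32}E-\frac{A-E}2+\frac{[w]}4.
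\]
The coefficient of $A+B$ is $145/1024\le5/32$. Since $A\ge0$ and $5/32<1/2$, the right side is at most
\[
\frac5{32}B+\frac{19}{32}E+\frac{[w]}4=\frac34E+\frac{13}{32}[w].
\]
Taking the maximum over $v\in U^+$ completes the proof.
\end{proof}

The gap of a single agent can grow. The collective term limits the total growth over all agents.

\begin{lem}\label{lem:contract}
For every $k\ge0$, $W(k+1)\le\frac34W(k)$.
\end{lem}
\begin{proof}
Write $(\x,\p)=(\x(k),\p(k))$ and $S=\langle\hat\x-\x,\hat\p-\p\rangle$. We use only three properties of $E_0$:
\begin{enumerate}
\item[(a)] $E_0\ge0$, and $E_0(\x,\p)-\langle\x,\p\rangle$ is a convex function of $(\x,\p)$;
\item[(b)] $E_0(\hat\x,\hat\p)=0$;
\item[(c)] $S\le E_0(\x,\p)$.
\end{enumerate}
Property (a) follows from the definition and the concavity of $\J^\lambda$, and (b) follows from~\eqref{eq:support}. For (c), take $\uv=\hat\x$ in the definition of $E_0$, and note that~\eqref{eq:support} gives $\J^\lambda(\hat\x)-\J^\lambda(\x)\ge\langle\hat\p,\hat\x-\x\rangle$.

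By (a), (b) and~\eqref{eq:mid} with $v=0$,
\[
E_0(\x(k+1),\p(k+1))\le\frac12E_0(\x,\p)-\frac14S.
\]
Adding Lemma~\ref{lem:agent} over all agents gives
\[
W(k+1)\le\frac34\sum_{i=1}^NE_i(k)+\frac12E_0(\x,\p)+\frac5{32}S.
\]
The claim follows from (c), since $E_0\ge0$ and $\frac12+\frac5{32}<\frac34$.
\end{proof}

\subsection{Number of Questions}
The grids grow only linearly with time, however the iterates move.

\begin{lem}\label{lem:grid}
After iterations $0,\dots,k$, each agent has at most $2050(6k+1)$ columns, and at most as many rows.
\end{lem}
\begin{proof}
We treat columns. Rows are the same after rescaling $[-\ell,\ell]$ to $[0,1]$. Let
\[
h_j(t)=\frac1{\rho(j)+|t-x(j)|},\qquad h=\max_{0\le j\le k}h_j.
\]
The interval $[0,1]$ is bisected at iteration $0$. Every column $I$ is therefore half of an interval that violated~\eqref{eq:mesh} at some iteration $j\le k$. For $t\in I$, this gives
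\[
\rho(j)+|t-x(j)|\le2|I|/\eta+2|I|=2050|I|.
\]
Hence $\int_Ih\ge1/2050$, and there are at most $2050\int_0^1h$ columns.

The radius update implies $\rho(j)+|t-x(j)|\le16\rho(j+1)+|t-x(j+1)|$. Consequently,
\[
\int_0^1\max\{0,h_{j+1}-h_j\}\le2\int_0^\infty\Big(\frac1{\rho(j+1)+u}-\frac1{16\rho(j+1)+u}\Big)du=2\ln16<6.
\]
Since $h_0\le1$ and $h\le h_0+\sum_{j<k}\max\{0,h_{j+1}-h_j\}$, we obtain $\int_0^1h\le6k+1$.
\end{proof}

Locating each new grid point by ordinary binary search would cost a logarithmic factor. We avoid it with the following result of~\cite{gm}. Given positive probabilities $P_0,\dots,P_n$, an unknown $j\in\{0,\dots,n\}$ can be found by tests of the form ``is $j\ge t$?'', using at most $2+\log_2(1/P_j)$ tests when the answer is $j$.

\begin{lem}\label{lem:merge}
Suppose that $T$ interior points are inserted into an agent's two grids, one at a time and in any adaptive order. The band can be kept up to date with at most $6T$ questions in total.
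\end{lem}
\begin{proof}
Place an interior quantity $y$ before an interior price $r$ if $y\le s(r)$, and after it otherwise. Since $s$ is nondecreasing, this merges the two sorted grids into one ordered list, which determines the band. A question is a comparison between a quantity and a price.

Each column contains some number of prices in this list, namely those placed between its endpoints. Likewise, each row contains some number of quantities. Let $C_n$ be the Catalan numbers, which satisfy
\[
C_0=1,\qquad C_{n+1}=\sum_{j=0}^nC_jC_{n-j}\le4C_n.
\]
Let $\Psi$ be the sum of $\log_2C_n$ over all columns and rows, where $n$ is the number of points contained. Then $\Psi\ge0$, and initially $\Psi=0$.

Suppose that a new quantity splits a column containing $n$ prices. We need the number $j$ of these prices that precede it, and each threshold test on $j$ is one question. Search with the probabilities $P_j=C_jC_{n-j}/C_{n+1}$. The number of questions is at most
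\[
4+\log_2C_n-\log_2C_j-\log_2C_{n-j}.
\]
Splitting the column lowers $\Psi$ by exactly this bound minus $4$. One row gains a quantity, which raises $\Psi$ by at most $2$. So the number of questions plus the change in $\Psi$ is at most $6$. Inserting a price is symmetric, and summing over the insertions proves the lemma.
\end{proof}

\subsection{Convergence of Binary-Choice MM}
We can now state the main result. Let $K=150000$.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:concave} and~\ref{as:lip} hold, let $\lambda\ge0$, and put
\[
R=2\sum_i\ell_i+\max_\X\J^\lambda-\J^\lambda(\x(0)).
\]
The BMM iterates have the following properties, for every $k\ge0$.
\begin{enumerate}
\item Computing $\x(k)$ takes at most $Kk$ binary answers from each agent.
\item The potential is nondecreasing along the iterates, and
\[
\Phi^{\lambda\star}-\Phi^\lambda(\x(k))\le3R\,(4/5)^k.
\]
In particular, $\x(k)$ is a $3a_1R(4/5)^k$-Nash equilibrium.
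\item If $\lambda>0$, then $\|\x(k)-\x^\dagger\|^2\le\frac{6R}{\lambda\mu}(4/5)^k$.
\end{enumerate}
\end{thm}
\begin{proof}
The point $\x(k)$ requires iterations $0,\dots,k-1$. By Lemmas~\ref{lem:grid} and~\ref{lem:merge}, these use at most $6\cdot2\cdot2050\cdot6k\le Kk$ answers per agent. By Lemma~\ref{lem:minor}, $\Phi^\lambda(\hat\x)\ge\Phi^\lambda(\x(k))$. Concavity then gives $\Phi^\lambda(\x(k+1))\ge\Phi^\lambda(\x(k))$.

On $U_i(0)$ we have $D_{i,0}(v)\le6\ell_i$ and $|[v-z_i(0)]|\le\ell_i$. Thus $E_i(0)\le2\ell_i$ and $W(0)\le R$. Lemma~\ref{lem:contract} gives $W(k)\le R\theta$, where $\theta=(3/4)^k$.

Write $(\x,\p)=(\x(k),\p(k))$. For any $\uv\in\X$,
\begin{equation}\label{eq:split}
\Phi^\lambda(\uv)-\Phi^\lambda(\x)\le E_0(\x,\p)+\sum_i\int_{x_i}^{u_i}\big(g_i'(t)+p_i\big)\,dt.
\end{equation}
For almost every $t$, the point $(t,-g_i'(t))$ lies in $U_i(k)$. Therefore
\begin{equation}\label{eq:slope}
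(t-x_i)\big(g_i'(t)+p_i\big)\le E_i(k).
\end{equation}
Moreover $|g_i'+p_i|\le2\ell_i$, because the prices stay in $[-\ell_i,\ell_i]$. So the $i$th integral in~\eqref{eq:split} is at most $\int_0^1\min\{2\ell_i,E_i(k)/\tau\}\,d\tau$. Summing over the agents,
\[
\Phi^{\lambda\star}-\Phi^\lambda(\x)\le R\theta+R\int_0^1\min\{1,\theta/\tau\}\,d\tau=R\theta\Big(2+k\ln\frac43\Big).
\]
Finally,
\[
2+k\ln\frac43\le2+\frac{3k}{10}\le3\Big(1+\frac k{15}+\frac{k(k-1)}{450}\Big)\le3\Big(\frac{16}{15}\Big)^k,
\]
where the middle inequality is $k^2-16k+150\ge0$. This proves part 2. Part 3 follows from~\eqref{eq:growth}.
\end{proof}

The coordinator can start at a maximizer of $\J^\lambda$, so that $R=2\sum_i\ell_i$. A gap of $\epsilon\sum_i\ell_i$ then costs $O(\log(1/\epsilon))$ iterations and $O(\log(1/\epsilon))$ answers per agent, with absolute constants. A standard volume argument shows that the number of answers has the optimal order, even when the agents do not interact.

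\begin{prop}\label{prop:lower}
Consider a randomized procedure that asks at most $B$ yes/no questions in total, of any kind. Suppose that, for every game with $\J=0$, $\lambda=0$ and $\ell_i=1$, it returns a profile with potential gap at most $\epsilon N$ with probability at least $1/2$. Then $B\ge N\log_2\frac1{2e\epsilon}-1$.
\end{prop}
\begin{proof}
Let $g_i(y)=-|y-t_i|$, with $\mathbf t$ uniform on $\X$. For each value of its random seed, the procedure has at most $2^B$ possible outputs. An output $\x$ succeeds only if $\|\x-\mathbf t\|_1\le\epsilon N$. The set of such $\mathbf t$ has volume at most $(2\epsilon N)^N/N!\le(2e\epsilon)^N$. Hence $2^B(2e\epsilon)^N\ge1/2$.
\end{proof}

\begin{rem}
The questions can also be sent with $O(k)$ bits per agent. Let $\bar\rho$ be the power of two in $(\rho/4,\rho/2]$, and let $\bar x$ be a nearest multiple of $\bar\rho$ to $x$. Treat the rescaled prices in the same way. For all $t$,
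\[
\bar\rho+|t-\bar x|\le\rho+|t-x|\le5(\bar\rho+|t-\bar x|).
\]
Bisecting according to the rounded values thus preserves~\eqref{eq:mesh}, and multiplies the bound of Lemma~\ref{lem:grid} by at most $5$. The exponent of $\bar\rho$ never exceeds its initial value and drops by at most $4$ per iteration, so its changes cost $O(k)$ bits in unary. Also $|\bar x(k+1)-\bar x(k)|\le21\bar\rho(k+1)$, so each new $\bar x$ costs $O(1)$ bits. From these data the agent can generate the grids and searches itself, and reply with one message per iteration.
\end{rem}

\subsection{Exact Equilibrium Selection}\label{sec:select}
PT value functions such as fractional powers have infinite slope at an endpoint, and the coordinator may know no bounds on the rewards. Restarts deal with both difficulties. They also allow the usual device of vanishing regularization.

\emph{Restarted BMM} runs in stages $n=2,4,8,\dots$. Stage $n$ uses the box $\X_n=[2^{-n},1-2^{-n}]^N$, rescaled to the unit cube, with $\ell_i=4^n$ and regularization weight $\lambda_n=\lambda+2^{-n/2}$. It performs $10n$ iterations of BMM, starting at a maximizer of $\J^{\lambda_n}$ on $\X_n$. Let $\tilde\x(k)$ be the output of the last stage completed within $k$ iterations in total. Before the first stage ends, let it be any point of $\X$.

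\begin{thm}\label{thm:select}
Let Assumption~\ref{as:concave} hold and let $\lambda\ge0$. Computing $\tilde\x(k)$ takes at most $Kk$ answers from each agent. There is a constant $C$, depending on the game, such that
\[
\Phi^{\lambda\star}-\Phi^\lambda(\tilde\x(k))\le C2^{-k/80},\qquad
H(\x^\dagger)-H(\tilde\x(k))\le C2^{-k/80}.
\]
Moreover $\tilde\x(k)\to\x^\dagger$. If $\lambda>0$, then $\|\tilde\x(k)-\x^\dagger\|=O(2^{-k/160})$.
\end{thm}
\begin{proof}
By concavity, the projection of $s_i(r)$ onto the smaller interval is a maximizer there, so the questions keep their meaning. The construction of the bands and the counting lemmas use only that $s_i$ is nondecreasing. Each stage is therefore well defined, and the bound on the answers holds, even if $4^n$ is not a valid Lipschitz constant.

Once $2^n\ge\max_i(\max g_i-\min g_i)$, concavity bounds the slopes of every $g_i$ on the smaller interval by $4^n$. By Theorem~\ref{thm:main}, the output $\x^n$ of the stage is then within $6N4^n(4/5)^{10n}\le6N2^{-n}$ of the maximum of $\Phi^{\lambda_n}$ on $\X_n$.

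Moving $\x^\dagger$ a fraction $2^{1-n}$ of the way to the center of $\X$ gives a point of $\X_n$. By concavity, this lowers $\Phi^{\lambda_n}$ by $O(2^{-n})$. Hence there is a constant $C'$ such that, for all large $n$,
\[
\Phi^\lambda(\x^n)+2^{-n/2}H(\x^n)\ge\Phi^{\lambda\star}+2^{-n/2}H(\x^\dagger)-C'2^{-n}.
\]
Since $H$ is bounded, the potential gap is $O(2^{-n/2})$. Since $\Phi^\lambda(\x^n)\le\Phi^{\lambda\star}$, we also get $H(\x^n)\ge H(\x^\dagger)-C'2^{-n/2}$.

If $n$ is the last stage completed at time $k$, then $k<40n$. This proves both bounds, after enlarging $C$ to cover the early stages. Every limit point lies in $\Gamma^\lambda$ and maximizes $H$ there, so it equals $\x^\dagger$. The last claim follows from~\eqref{eq:growth}.
\end{proof}

\section{Games Without a Concave Potential}\label{sec:beyond}
\subsection{Monotone Games}
Suppose that the agents value the collective outcome differently, with utilities $J_i(\x)=\J_i(\x)+g_i(x_i)$. The $g_i$ are private, concave and $\ell_i$-Lipschitz. The $\J_i$ are known and continuous, with continuous derivatives $F_i=\partial\J_i/\partial x_i$. Assume that, for some $\alpha\ge0$,
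\begin{equation}\label{eq:mono}
\langle F(\x)-F(\uv),\x-\uv\rangle\le-\alpha\|\x-\uv\|^2\qquad\text{for all }\x,\uv\in\X.
\end{equation}
Such a game need not have a potential. Bilinear zero-sum interactions, for example, satisfy~\eqref{eq:mono} with $\alpha=0$.

In step 2 of BMM, let $\hat\x$ now be a Nash equilibrium for the minorized utilities $\J_i(\uv)+\hat g_i(u_i|x_i(k))$. One exists, because these utilities are continuous and concave in the agent's own action, and $\X$ is convex and compact~\cite[Theorem~1]{rosen}. As in Lemma~\ref{lem:minor}, the agents' optimality conditions give prices with $(\hat x_i,\hat p_i)\in U_i(k)$ and
\begin{equation}\label{eq:vi}
\langle F(\hat\x)-\hat\p,\uv-\hat\x\rangle\le0\qquad\text{for all }\uv\in\X.
\end{equation}

\begin{thm}\label{thm:mono}
Let $R=2\sum_i\ell_i+\max_\X\|F\|_1$. The iterate $\x(k)$ uses at most $Kk$ answers from each agent, and is a $3R(4/5)^k$-Nash equilibrium. If $\alpha>0$ and $\x^*$ is a Nash equilibrium, then $\|\x(k)-\x^*\|^2\le(4R/\alpha)(3/4)^k$.
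\end{thm}
\begin{proof}
Lemmas~\ref{lem:agent}, \ref{lem:grid} and~\ref{lem:merge} are unchanged. Redefine
\[
E_0(\x,\p)=\max_{\uv\in\X}\langle\uv-\x,F(\uv)-\p\rangle.
\]
We check properties (a)--(c) from the proof of Lemma~\ref{lem:contract}. Taking $\uv=\x$ gives $E_0\ge0$, and $E_0-\langle\x,\p\rangle$ is a maximum of affine functions. By~\eqref{eq:mono} and~\eqref{eq:vi}, $\langle\uv-\hat\x,F(\uv)-\hat\p\rangle\le0$ for all $\uv$, which gives (b). By~\eqref{eq:vi},
\[
\langle\hat\x-\x,\hat\p-\p\rangle\le\langle\hat\x-\x,F(\hat\x)-\p\rangle\le E_0(\x,\p),
\]
which is (c). Since $W(0)\le R$, we obtain $W(k)\le R\theta$ with $\theta=(3/4)^k$.

Write $\x=\x(k)$. Take $\uv=(t,\x_{-i})$ in the definition of $E_0$ and add~\eqref{eq:slope}. For almost every $t$, this gives
\[
(t-x_i)\frac{\partial J_i}{\partial x_i}(t,\x_{-i})\le R\theta.
\]
The derivative is also at most $R$ in absolute value. Any deviation by agent $i$ therefore gains at most $R\int_0^1\min\{1,\theta/\tau\}\,d\tau\le3R(4/5)^k$.

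For the last claim, put $\uv=(\x+\x^*)/2$. Choose $r_i\in[-\ell_i,\ell_i]$ so that $u_i$ maximizes $g_i(t)+r_it$. Then $(u_i,r_i)\in U_i(k)$, and $\uv-\x=\x^*-\uv$, so
\[
\langle\x^*-\uv,F(\uv)-\mathbf r\rangle\le W(k).
\]
The equilibrium conditions at $\x^*$ and the choice of $\mathbf r$ give
\[
\langle\x^*-\uv,F(\x^*)\rangle\ge\sum_i\big(g_i(u_i)-g_i(x_i^*)\big)\ge\langle\x^*-\uv,\mathbf r\rangle.
\]
With~\eqref{eq:mono}, these imply $\alpha\|\x^*-\uv\|^2\le W(k)$, as required.
\end{proof}

\subsection{Non-Concave Rewards}
We return to the potential game of Section~\ref{sec:model}. Keep all assumptions except the concavity of the $g_i$, so that S-shaped value functions are allowed. Let $\bar g_i$ be the least concave majorant of $g_i$ on $[0,1]$. Every $x_i$ is the mean of a lottery $Y_i$ on at most two points with $\mathbb Eg_i(Y_i)=\bar g_i(x_i)$. Agent $i$ can find this lottery on its own. Rounding by independent lotteries is a known technique in aggregative optimization~\cite{bonnans}.

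\begin{cor}\label{cor:nonconcave}
Run BMM unchanged, and let $R$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item Let $\lambda>0$. Suppose that, for some $\p^*$, a profile $\x^*$ maximizes $\J^\lambda-\langle\p^*,\cdot\rangle$, while each $x_i^*$ maximizes $g_i(t)+p_i^*t$. Then $\x^*$ is a potential-optimal equilibrium, and $\|\x(k)-\x^*\|^2\le\frac{6R}{\lambda\mu}(4/5)^k$.
\item Suppose that $\J^\lambda(\x)+M_ix_i^2/2$ is convex in $x_i$, with $M_i\ge0$, for each $i$. If the agents draw their lotteries at $\x(k)$ independently, then
\[
\Phi^{\lambda\star}-\mathbb E\,\Phi^\lambda(\mathbf Y)\le3R(4/5)^k+\frac18\sum_iM_i.
\]
\end{enumerate}
\end{cor}
\begin{proof}
The function $\bar g_i$ lies below both $g_i(0)+\ell_it$ and $g_i(1)+\ell_i(1-t)$, and agrees with $g_i$ at the endpoints. By concavity, it is $\ell_i$-Lipschitz. Every maximizer of $g_i(t)+rt$ also maximizes $\bar g_i(t)+rt$. The answers are therefore valid for the rewards $\bar g_i$, and Theorem~\ref{thm:main} applies to $\bar\Phi^\lambda=\J^\lambda+\sum_i\bar g_i\ge\Phi^\lambda$.

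In part 1, adding the optimality conditions shows that $\x^*$ maximizes both $\Phi^\lambda$ and $\bar\Phi^\lambda$. The bound is then Theorem~\ref{thm:main}(3). In part 2, Jensen's inequality, applied one coordinate at a time, gives
\[
\mathbb E\J^\lambda(\mathbf Y)\ge\J^\lambda(\x(k))-\frac12\sum_iM_i\operatorname{Var}Y_i.
\]
Each variance is at most $1/4$, so $\mathbb E\Phi^\lambda(\mathbf Y)\ge\bar\Phi^\lambda(\x(k))-\frac18\sum_iM_i$. Now apply Theorem~\ref{thm:main}(2).
\end{proof}

The hypothesis of part 1 permits suboptimal local maxima, which the P\L\ inequality of~\cite{kmlb} excludes. For instance, $\J^\lambda=-\|\x\|^2/2$ and $g_i(t)=2t^2-t/2$ give $2^N$ local maxima, and the hypothesis holds with $x_i^*=1$ and $p_i^*=-1$.

\section{Conclusions and Future Work}
A potential-optimal equilibrium of a concave coordination game can be learned to relative accuracy $\epsilon$ from $\Theta(\log(1/\epsilon))$ binary choices per agent. The exponential rate needs neither smoothness nor regularization, and it persists in monotone games.

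Several questions remain. The constant $K$ is large, since the parameters were chosen for a short proof, and we make no claim about practical performance. The bound on the answers is cumulative, so a single iteration may ask an agent many questions. We do not know whether one answer per agent in each round can give a rate independent of $N$. It is also open whether agents who answer incorrectly with a fixed probability can be handled at only a constant factor in cost.

\end{document}
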